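# How Long Can Entropy Minimization Keep Correcting Errors?

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) proved that entropy minimization corrects errors of a two-layer ReLU network during a short initial window, provided within-class support dominates cross-class leakage. *When does this guarantee outlast the window, and what can happen when it does not?* We study binary classification with full-batch updates, starting from a confident source model with balanced entropy forces and few gates near switching. Suppose the initial gradient kernel lies in $[a,b]$ on same-class pairs and is at most $c$ on opposite-class pairs, with $a\ge2c$. We show that the worst-case threshold is $bc=a^2$. If $bc<a^2$ and the unconfident or misclassified points have sufficiently small mass, every margin increases at every step, over a horizon exponential in the parameter-movement budget. If $bc>a^2$, the risk can approximate any continuous curve starting at zero, on a logarithmic time axis. The examples have width ten and three-dimensional inputs. They begin without any error, satisfy the early-window certificate, and keep the predicted classes nearly balanced throughout.

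## 1 Introduction

Entropy minimization adapts a classifier by making its predictions on unlabeled data more confident (Grandvalet & Bengio, 2004; Wang et al., 2021). It often improves accuracy at first and degrades it later (Press et al., 2024). Anonymous (2026) explained the first phase through parameter sharing. Correctly classified points raise the margins of their own class (*support*) and lower those of the other class (*leakage*). When support exceeds leakage by enough, a certificate evaluated before adaptation guarantees that all margins rise for a while.

This guarantee is short-lived. As we note in Section 3.1, it never certifies a margin gain above $1/4$. The experiments of that paper show improvements lasting longer, so one might hope that sufficiently dominant support gives a lasting guarantee.

We show that no ratio of support to leakage suffices. The leakage must also be compared with the *unevenness of the support*. A tightly coupled class becomes confident quickly, and its entropy force then weakens. A loosely coupled class retains more force, so its leakage can eventually prevail. If same-class couplings lie in $[a,b]$ and opposite-class couplings are at most $c$, the decisive comparison is between $b/a$ and $a/c$.

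For binary two-layer networks with a fixed head and full-batch updates, our contributions are as follows. (1) **Persistence:** If $b/a<a/c$, a sufficiently confident and balanced source with stable gates keeps increasing every margin. Errors of any given depth are corrected, provided the unconfident and misclassified mass is small enough and the movement budget is large enough. (2) **Arbitrary risk curves:** If $b/a>a/c\ge2$, the same hypotheses allow any continuous risk curve starting at zero, in logarithmic time and to any accuracy. For example, a perfect classifier can become 99% wrong, return to 99% correct, and repeat this any prescribed number of times.

## 2 Related Work

**Guarantees for unlabeled adaptation.** Chen et al. (2020), Frei et al. (2022), and Wang & Wibisono (2023) analyze linear self-training under Gaussian or log-concave assumptions. Zhou et al. (2026) assume alignment between the proxy and task gradients. The closest work is Anonymous (2026), whose model, coupling kernel, and gate-boundary energy we adopt. We control the evolution of the entropy forces, where that work bounds their drift from initialization.

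**Collapse.** Nielen et al. (2026) attribute collapse to the amplification of an initial skew in the predicted classes. For majority-vote self-reinforcement, Ding (2026) studies an instability of a shared parameter, which disappears for confident initializations in a homogeneous model. Our examples are confident and remain class-balanced, so their failure has a different cause.

**Designed curves and related techniques.** Chen et al. (2021) design regression risk curves as a function of dimension. Features at different scales are known to produce descents at different training times (Heckel & Yilmaz, 2021; Bodin & Macris, 2022). We use this correspondence between scale and time, but our curve is the classification error on the very pool being optimized. Our positive result is guided by the logarithmic margin growth under exponential-tailed losses (Soudry et al., 2018). Freezing gates through large cancelling units is a device from lazy training (Chizat et al., 2019).

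## 3 A Threshold for Persistent Correction

### 3.1 Problem Setup and Assumptions

**Binary adaptation.** Let $\mu$ be uniform on a finite pool $\mathcal X$ in the unit ball, with hidden labels $y(x)\in\{\pm1\}$. The score is $s_t(x)=\sum_jv_j[u_{j,t}(x)]_+$, where the $v_j$ are fixed and the $u_{j,t}$ are affine. Their weights and biases follow gradient descent with step $\eta$ on $\int h(s_t)\,d\mu$, where $h(s)$ is the binary entropy at logit $s$. The margin and the risk are $z_t=ys_t$ and $\mathcal R_t=\mu(z_t\le0)$. The entropy force is
$$\psi(s)=-h'(s)=\frac{s}{2+2\cosh s},\qquad \bar\psi:=\sup|\psi|\le\tfrac14.$$
With gates $g_{j,t}=\mathbf 1\{u_{j,t}>0\}$, the coupling kernel and the gate-boundary energy at movement budget $\Lambda$ are
$$K_0(x,x')=(1+x\cdot x')\sum_jv_j^2g_{j,0}(x)g_{j,0}(x')\ge0,$$
$$\Gamma_0(\Lambda)=\max_{x\in\mathcal X}\sum_jv_j^2\,\mathbf 1\{|u_{j,0}(x)|\le2\Lambda|v_j|\bar\psi\}.$$

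**The early-window certificate.** Put $A_2=\sum_jv_j^2$ and $F_0(x)=\int K_0(x,x')\psi(s_0(x'))\,d\mu(x')$. From a partition into single-label components, Anonymous (2026) obtains a lower bound $\underline d_0\le\min yF_0$. If all points are correctly classified, one may take $\underline d_0$ to be the smallest component average of $yF_0$ minus the largest deviation from a component average. Define
$$\Delta_{\rm corr}(\Lambda)=\underline d_0-6\bar\psi\,\Gamma_0(\Lambda)-\Lambda A_2^2\bar\psi.$$
Theorem 4.1 of that paper gives $z_T\ge z_0+\eta T\Delta_{\rm corr}(\Lambda)$ when $\Delta_{\rm corr}(\Lambda)>0$ and $\eta(T+1)\le\Lambda$. Since $\underline d_0\le2A_2\bar\psi$, the certified gain is at most $\bar\psi(2\Lambda A_2-\Lambda^2A_2^2)\le1/4$.

**Structural assumptions.** Fix $0<c<a\le b$, a balance constant $1<\omega<a/c$, and a confidence level $\gamma\ge2$. The *core* is $G=\{z_0\ge\gamma\}$ and the *shell* is $B=\mathcal X\setminus G$. Let $P_0$ and $Q_0$ be the integrals of $\psi(z_0)$ over the positively and negatively labeled parts of $G$, and put $\Phi_0=P_0+Q_0$.

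**Assumption 3.1 (Dominant Support).**

- **(A1) Coupling.** We have $a\le K_0(x,x')\le b$ if $y(x)=y(x')$, and $K_0(x,x')\le c$ otherwise.
- **(A2) Balance.** We have $P_0,Q_0>0$ and $1/\omega\le P_0/Q_0\le\omega$.
- **(A3) Stable Gates.** We have $\Gamma_0(\Lambda)\le1/\gamma$.

Under A1–A2, the support that any point initially receives from the core is at least $a/(c\omega)>1$ times the leakage.

### 3.2 Theoretical Guarantees

**Theorem 3.2 (Persistence).** *Suppose $bc<a^2$. There is $C=C(a,b,c,\omega)$ with the following property. Let Assumption 3.1 hold with $\gamma\ge C$, and suppose that for some $D\ge0$,*
$$\min z_0\ge-D,\qquad \mu(B)\le\Phi_0e^{-C(\gamma+D)}.$$
*Let $0<\eta\le1/b$ and $L_t=\log(1+b\eta\Phi_0t)$. If $L_T\le\Lambda/C$, then every margin strictly increases at each of the first $T$ steps, and*
$$z_t(x)\ge z_0(x)+L_t/C\qquad(x\in\mathcal X,\ t\le T).$$
*Hence, on this horizon, the risk is nonincreasing and is zero once $L_t>CD$.*

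All hypotheses concern time zero. The horizon is exponential in $\Lambda$, and score drift no longer limits $\Lambda$.

**Theorem 3.3 (Arbitrary Risk Curves).** *Suppose $bc>a^2$ and $b\ge a+c$. Fix $\gamma\ge2$, $0<\eta\le1/b$, and $\varepsilon\in(0,1)$. Let $f:[0,1]\to[0,1]$ be continuous with $f(0)=0$. For every sufficiently large $T$ and every $\Lambda>0$, there are a width-ten network and a finite pool in $\mathbb R^3$ such that:*

1. *Assumption 3.1 holds with $\Gamma_0(\Lambda)=0$ and an empty shell.*
2. *The certificate $\Delta_{\rm corr}(\Lambda_0)>0$ holds at $\Lambda_0=(a-c)\psi(\gamma)/(4b^2)$.*
3. *For all $1\le t\le T$, the fraction of positive predictions is within $\varepsilon$ of $1/2$, and*
$$\left|\mathcal R_t-f\!\left(\frac{\log t}{\log T}\right)\right|\le\varepsilon.$$

*Moreover, the source function $s_0$ does not depend on $f$, $T$, or $\Lambda$. As $T\to\infty$, the pools converge weakly to a distribution that does not depend on $f$.*

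If $a\ge2c$, then $bc>a^2$ already implies $b\ge a+c$, so the two theorems cover every $b$ except $a^2/c$. Theorem 3.3 also applies at any ratio $a/c$ once $b$ is large. Thus strengthening support over leakage by a fixed factor cannot make the early-window guarantee permanent.

## 4 Why Can a Perfect Classifier Follow Any Risk Curve?

The example has two heavy clusters with opposite labels and one light positive cluster. Its evolution has three stages, which Appendix B makes rigorous.

**Leakage overtakes support.** The heavy positive cluster has self-coupling near $b$, and the heavy negative cluster has self-coupling near $a$. Both margins grow like $\log t$, so their accumulated forces are about $(\log t)/b$ and $(\log t)/a$. The light cluster couples to them with strengths near $a$ and $c$. Its margin therefore changes by about
$$\left(\frac ab-\frac ca\right)\log t,$$
which is negative exactly when $bc>a^2$.

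**The boundary becomes trapped.** The light cluster has two confidence levels, and only the lower level crosses the decision boundary. The total entropy then falls below the cost of another crossing by either level. The boundary stays between them.

**The light cluster steers the others.** The two levels now exert opposite forces. Displacing points of the two levels by $+\mathbf d$ and $-\mathbf d$ produces a force along $\mathbf d$, which acts until the weights have moved by about $1/\|\mathbf d\|$. Smaller displacements act later and move the weights farther. At time $t$, the direction of motion is set by the displacements of length about $t^{-1/2}$. We choose one direction at each scale, and thereby prescribe where the boundary cuts the heavy clusters.

## 5 Conclusion

For confident binary two-layer networks with stable gates and $a\ge2c$, we located the boundary between persistent correction and arbitrary risk curves at $bc=a^2$. The negative result is a worst-case statement: it uses large cancelling weights, and we did not bound the required pool size or horizon. We leave open the critical case, the range $a^2/c<b<a+c$ (which is empty when $a\ge2c$), and multiclass and minibatch extensions.

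## A Proofs for Persistent Correction

### A.1 Preliminaries and proof structure

We first bound the effect of moving gates, then show that one step preserves the balance of forces, and finally iterate. Write $\Delta z_t=z_{t+1}-z_t$, and similarly for other sequences.

The formula for $\psi$ gives the following elementary facts. It is odd and $|\psi'|\le1/4$. For $z>0$,
$$\psi(z)\le\min\{e^{-z/2},1/z\},\qquad (\log\psi)'(z)=\frac1z-\tanh\frac z2\in\left[-1,-1+\frac3z\right].\tag{1}$$
Also, $\psi(z)\ge e^{-z}/8$ for $z\ge1/2$, and $(\log\psi)'(z)\le-1/4$ for $z\ge2$.

**Lemma A.1 (Moving gates).** *Let $V_t=\eta\sum_{n<t}\int|\psi(z_n)|\,d\mu$. If $V_{t+1}\le\Lambda\bar\psi$, then*
$$\left|\Delta z_t(x)-\eta\int y(x)y(x')K_0(x,x')\psi(z_t(x'))\,d\mu(x')\right|\le4\eta\Gamma_0(\Lambda)\int|\psi(z_t)|\,d\mu.$$

*Proof.* Gradient descent gives
$$\Delta u_{j,t}(x)=\eta v_j\int(1+x\cdot x')g_{j,t}(x')\psi(s_t(x'))\,d\mu(x').$$
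Through time $t+1$, each preactivation therefore moves by at most $2|v_j|\Lambda\bar\psi$. Only units counted in the definition of $\Gamma_0(\Lambda)$ at a point can switch there.

Write $\Delta s_t(x)=\sum_jv_j\bar g_j\Delta u_{j,t}(x)$, where $\bar g_j\in[0,1]$ is the secant slope of the ReLU. Then $\bar g_jg_{j,t}(x')=g_{j,0}(x)g_{j,0}(x')$ except on units of total $v_j^2$-mass at most $2\Gamma_0(\Lambda)$. The bound follows from $0\le1+x\cdot x'\le2$. □

### A.2 Preservation of balance

Since $bc<a^2$, we can choose
$$\max\{b/a,\omega\}<\omega_0<\omega_1<\omega_2<a/c,\qquad \kappa=\frac{a-c\omega_2}{2(1+\omega_2)}.$$
In this appendix, implied constants depend only on $a,b,c,\omega$, and $\gamma$ is sufficiently large.

**Lemma A.2 (One step).** *Let $z_t\ge\gamma$ on a set $S$, with positively and negatively labeled parts $S_\pm$. Let $P,Q$ be the integrals of $\psi(z_t)$ over $S_+,S_-$, and put $\Phi=P+Q$. Define $P',Q',\Phi'$ likewise from $z_{t+1}$. Suppose $V_{t+1}\le\Lambda\bar\psi$, $\mu(\mathcal X\setminus S)\le\Phi/\gamma$, and $P/Q\in[1/\omega_i,\omega_i]$ for some $i\in\{1,2\}$. Then $P'/Q'\in[1/\omega_i,\omega_i]$, and*
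$$\kappa\eta\Phi\le\Delta z_t\le2b\eta\Phi\ \text{ on }\mathcal X,\qquad e^{-2b\eta\Phi}\le\Phi'/\Phi\le e^{-\kappa\eta\Phi/2}.\tag{2}$$

*Proof.* For a positive point $x$, Lemma A.1 and A3 give
$$\frac{\Delta z_t(x)}\eta=\int_{S_+}K_0(x,\cdot)\psi(z_t)\,d\mu-\int_{S_-}K_0(x,\cdot)\psi(z_t)\,d\mu+O(\Phi/\gamma).$$
The difference of integrals is at most $b\Phi$ and at least $aP-cQ\ge2\kappa\Phi$. Negative points are symmetric. This proves the first part of (2), and (1) gives the second.

Since $\Phi\le1/\gamma$, we have $\Delta z_t\le2/\gamma$. Hence on $S$,
$$\psi(z_{t+1})=\psi(z_t)\bigl(1-\Delta z_t+O(\eta\Phi/\gamma)\bigr).$$
Let $k_+,k_-\in[a,b]$ and $k_\times\ge0$ be the averages of $K_0$ over $S_+^2$, $S_-^2$, and $S_+\times S_-$, weighted by $\psi(z_t(x))\psi(z_t(x'))$. Integrating the last display and using the symmetry of $K_0$ yields
$$\log\frac{Q'}{P'}-\log\frac QP=\eta\bigl[k_+P-k_-Q+k_\times(P-Q)\bigr]+O(\eta\Phi/\gamma).$$

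If $Q/P\ge\omega_0$, the bracket is at most $bP-aQ\le-(a-b/\omega_0)\Phi/2$, so the ratio decreases. If $Q/P<\omega_0$, its logarithm increases by at most $O(1/\gamma)<\log(\omega_1/\omega_0)$. In both cases $Q'/P'\le\omega_i$. Exchanging the labels gives the other bound. □

### A.3 Proof of Theorem 3.2

We apply Lemma A.2 with $S=G$ and $i=1$ before a time $t_*$, and with $S=\mathcal X$ and $i=2$ from $t_*$ onward. Here $\Phi_t$ is the force of the set in use, $U_t=\eta\sum_{n<t}\Phi_n$, and $t_*$ is the first time with $\kappa U_t\ge\gamma+D$.

Suppose the lemma has applied at all steps before $t<T$. By (2),
$$z_t\ge z_0+\kappa U_t,\qquad \Phi_t\ge\Phi_0e^{-2bU_t}.\tag{3}$$
At $t=t_*$, the second bound holds both before and after enlarging $S$. We verify the hypotheses of the lemma at step $t$.

*Shell and balance.* For $t\le t_*$, we have $2bU_t\le2b(\gamma+D)/\kappa+1$. If $C\ge2b/\kappa+1$, then
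$$\mu(B)\le e^{1-\gamma}\Phi_0e^{-2bU_t},$$
which is at most $1/\gamma$ times the force of $G$. At $t_*$, all margins are at least $\gamma$ by (3). Adding $B$ then multiplies each class force by $1+O(1/\gamma)$. The ratio thus lies in $[1/\omega_2,\omega_2]$, and the total force at most doubles.

*Movement.* By (2), each step increases $1/\Phi$ by at least $\kappa\eta/2$. Allowing for the single doubling,
$$\Phi_n\le\frac{2\Phi_0}{1+\zeta n}\quad(n\le t),\qquad \zeta=\frac{\kappa\eta\Phi_0}2\le1.$$
Using $w\le2\log(1+w)$ on $[0,1]$ and telescoping, we obtain
$$V_{t+1}\le2U_{t+1}\le\frac8\kappa\sum_{n\le t}\frac{\zeta}{1+\zeta n}\le\frac{16}\kappa L_{t+1}.$$
This is at most $\Lambda\bar\psi$ if $C\ge16/(\kappa\bar\psi)$, which completes the induction.

Finally, (3) gives $e^{2bU_{t+1}}-e^{2bU_t}\ge2b\eta\Phi_0$. Hence $2bU_t\ge L_t$ and $z_t\ge z_0+\kappa L_t/(2b)$. □

## B Proofs for Arbitrary Risk Curves

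### B.1 Preliminaries and proof structure

We first analyze a fixed kernel on a compactly supported distribution $\mu$. Section B.2 traps the boundary, and Section B.3 steers it. Section B.4 transfers the result to a network and a finite pool.

**Couplings.** Choose $\chi<c$ and $\beta<b$ positive with $\beta\chi>a^2$. Then choose $\alpha>a$ with $\alpha^2<\beta\chi$ and $\alpha+\chi<b$. Thus $\chi<\alpha<\beta$. The signed coupling matrix is
$$H=\begin{pmatrix}\beta&0&\alpha\\0&\alpha&-\chi\\\alpha&-\chi&\alpha+\chi\end{pmatrix}.$$
It is positive semidefinite by diagonal dominance.

**Distribution.** Let $\xi$ have the symmetric triangular density on $[1,2]$. Its distribution function $\Xi$ is 2-Lipschitz, with continuous inverse $\Xi^{-1}:[0,1]\to[1,2]$. Put $\ell=\log T$, and for $\theta\in[0,2]$ define
$$\rho(\theta)=\Xi^{-1}\bigl(f(\min\{\theta,1\})\bigr)-\varepsilon/4,\qquad \lambda(\theta)=\ell^{-4}T^{-\theta/2}.$$
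Then $0<\rho\le2$ and $\rho(0)<1$. Let the displacement $\mathbf d\in\mathbb R^2$ be zero with probability $1/2$. Otherwise, let it equal $\lambda(\theta)(1,\rho(\theta))$ with $\theta$ uniform on $[0,2]$.

For parameters $\delta,\sigma,\tau>0$ chosen below, $\mu$ is the following mixture. The sign $\pm$ is uniform and independent of $\mathbf d$.

| Part | Point | Mass | Label | Initial margin |
|---|---|---|---|---|
| $\mathcal C_1$ | $\tau(\xi,-1,0)$ | $(1-\delta)/2$ | $+$ | $\gamma$ |
| $\mathcal C_2$ | $-\tau(\xi,-1,0)$ | $(1-\delta)/2$ | $-$ | $\gamma$ |
| $\mathcal C_3$, lower | $(-\mathbf d,0)$ | $\delta/2$ | $+$ | $\gamma$ |
| $\mathcal C_3$, upper | $(\mathbf d,\pm\tau)$ | $\delta/2$ | $+$ | $\gamma+\sigma$ |

We call $\mathcal C_1$ and $\mathcal C_2$ *heavy*. The lower and upper points with $\mathbf d=0$ form two *anchors*, each of mass $\delta/4$.

**Dynamics.** For $x\in\mathcal C_i$, set
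$$\Delta z_t(x)=\eta\sum_jH_{ij}\int_{\mathcal C_j}(1+x\cdot x')\psi(z_t(x'))\,d\mu(x').\tag{4}$$
By reflection symmetry, the third coordinate contributes nothing to (4). Write $\mathbf x=(x_1,x_2)$ and
$$\mathbf m_{j,t}=\int_{\mathcal C_j}\psi(z_t)(1,\mathbf x)\,d\mu.$$
On $\mathcal C_3$, we have $z_t-z_0=q_t+\mathbf w_t\cdot\mathbf x$ for some $q_t\in\mathbb R$ and $\mathbf w_t\in\mathbb R^2$. Denote the contribution of $\mathcal C_3$ to $\Delta\mathbf w_t$ by
$$\mathbf p_t=\eta H_{33}\int_{\mathcal C_3}\psi(z_t)\,\mathbf x\,d\mu.$$

For $i,j\le2$, put $\pi_i=H_{i3}/H_{33}$ and $\widehat H_{ij}=H_{ij}-\pi_iH_{3j}$. Subtracting $\pi_i\Delta q_t$ from (4) gives, for $x\in\mathcal C_i$,
$$\Delta z_t(x)=\pi_i(\Delta q_t+\mathbf p_t\cdot\mathbf x)+\eta\sum_{j\le2}\int_{\mathcal C_j}(\widehat H_{ij}+H_{ij}\,\mathbf x\cdot\mathbf x')\psi(z_t(x'))\,d\mu(x').\tag{5}$$
Here $-1<\pi_2<0<\pi_1<1$. All entries of $\widehat H$ are positive, since
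$$\widehat H_{11}=\beta-\frac{\alpha^2}{\alpha+\chi},\qquad \widehat H_{22}=\alpha-\frac{\chi^2}{\alpha+\chi},\qquad \widehat H_{12}=\frac{\alpha\chi}{\alpha+\chi}.$$
Also $H_{12}=0$, and $\mathbf x\cdot\mathbf x'\ge0$ within each heavy cluster. The kernel in (5) is therefore at least $\widehat\kappa:=\min\widehat H_{ij}>0$.

### B.2 Trapping the boundary

Let $E_t=\int h(z_t)\,d\mu$. We take $\tau$ small and $T$ large enough that the kernel in (4) has diagonal at most $b$.

**Lemma B.1 (Entropy barrier).** *Each step changes each margin by at most $1/4$. If $E_n<\delta h(1)/4$, then any set of mass at least $\delta/4$ whose points always share one margin keeps the sign of that margin, with $|z_t|>1$, for all $t\ge n$.*

*Proof.* The kernel is positive semidefinite with diagonal at most $b$, so $|\Delta z_t|\le\eta b\bar\psi\le1/4$. In its feature space, (4) is gradient descent on $E$, which is $b/4$-smooth. Since $\eta\le1/b$, the sequence $E_t$ is nonincreasing. A margin in $[-1,1]$ on the given set would contribute at least $\delta h(1)/4$ to $E_t$. A step of size $1/4$ cannot cross this interval. □

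**Lemma B.2 (Trapping).** *For every sufficiently small $\delta$, there are $\sigma$ and $t_1\ge1$ such that the following holds for all sufficiently small $\tau$ and then all sufficiently large $T$. Heavy margins are positive through time $t_1$ and exceed $\sigma$ at $t_1$. For all $t\ge t_1$, the lower anchor has margin below $-1$ and the upper anchor has margin above $1$. The choices of $\delta,\sigma,t_1,\tau$ do not depend on $f$.*

*Proof.* **Step 1: three margins.** Set $\tau=0$ and $\mathbf d=0$ in (4), and omit the upper points. The margins $Z_1,Z_2,Z_3$ of the heavy clusters and the lower points start at $\gamma$ and satisfy
$$\Delta Z_1=\eta(\beta P+\alpha S),\quad \Delta Z_2=\eta(\alpha Q-\chi S),\quad \Delta Z_3=\eta\bigl(\alpha P-\chi Q+(\alpha+\chi)S\bigr).$$
Here $P=\frac{1-\delta}2\psi(Z_1)$, $Q=\frac{1-\delta}2\psi(Z_2)$, and $S=\frac\delta2\psi(Z_3)$. Define
$$I=Z_3-\frac\alpha\beta Z_1+\frac\chi\alpha Z_2,\qquad J=4\log\frac\beta\alpha,\qquad \nu=\frac\chi\alpha-\frac\alpha\beta>0.$$
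The positivity of $\nu$ is where we use $bc>a^2$.

At any step with $S\le0$ and $Z_2\ge2$, four facts hold.

- We have $\Delta I=\eta S(\alpha+\chi-\alpha^2/\beta-\chi^2/\alpha)\le0$.
- We have $\Delta Z_2\ge\eta\alpha Q>0$.
- The inequality $Z_1-Z_2<J+1$ is preserved. Indeed, $Z_1-Z_2\ge J$ implies $\beta P\le\alpha Q$, so the difference cannot increase. Otherwise it increases by at most $1/2$.
- For small $\delta$, the inequality $Z_1>1$ is preserved, because $\beta P>\alpha|S|$ whenever $Z_1\in[1,2]$.

Let $I_0$ be the initial value of $I$, and consider the open region
$$I<I_0+1,\quad Z_1-Z_2<J+1,\quad Z_1>1,\quad Z_2>\max\{2,(I_0+J+2)/\nu\}.$$
In this region,
$$Z_3<I_0+J+2-\nu Z_2<0.\tag{6}$$
Thus $S\le0$ there, and the region is invariant.

When $\delta=0$, we have $S=0$ throughout and $Z_2\to\infty$, so the trajectory enters the region. By continuity over finitely many steps, it also enters for small $\delta>0$, with $Z_1,Z_2$ positive along the way. Fix such a $\delta$.

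Inside the region, $Z_2\to\infty$ by the second fact. Hence $Z_3\to-\infty$ by (6), and $S\to0$. For any $A>1$, the increment $\Delta Z_1$ is then eventually bounded below by a positive constant whenever $Z_1\in[1,A+1]$. Since steps have size at most $1/4$, it follows that $Z_1\to\infty$. In particular, the entropy is below $\delta h(1)/4$ at some time $t_0$ with $Z_3<0$.

**Step 2: restoring the upper points.** As $\sigma\to\infty$, their force and entropy through time $t_0$ tend to zero. Fix $\sigma$ so large that the strict inequalities just obtained persist and the upper margin at $t_0$ is positive. Lemma B.1 now preserves the signs of all four margins forever. In particular, $q_t$ remains bounded.

By (5), each heavy margin differs by a bounded amount from a number between $\widehat\kappa\Sigma_t$ and $b\Sigma_t$, where $\Sigma_t=\eta\sum_{t_0\le n<t}(P_n+Q_n)$. If $\Sigma_t$ were bounded, $Z_1$ would stay in a compact subset of $[1,\infty)$. Then $P_n$ would be bounded below, a contradiction. Both heavy margins therefore diverge, and we choose $t_1\ge t_0$ at which they exceed $\sigma$.

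**Step 3: restoring the geometry.** The inequalities obtained through time $t_1$ are strict. They persist for small $\tau$ and for large $T$, since $\|\mathbf d\|\le3\ell^{-4}$. Lemma B.1 then applies to the two anchors. □

### B.3 Steering the boundary

Fix $\delta,\sigma,t_1,\tau$ as in Lemma B.2. From now on, constants $C$ may depend on all fixed parameters but not on $T$. Every $o(1)$ refers to $T\to\infty$ and is uniform in time.

For $t\ge t_1$, define
$$\mathbf Y_t=\sum_{t_1\le n<t}\mathbf p_n,\qquad W_t=\eta\sum_{t_1\le n<t}\bigl(\|\mathbf m_{1,n}\|+\|\mathbf m_{2,n}\|\bigr).$$
Thus $\mathbf Y_t$ is the motion caused by the light cluster, and $W_t$ bounds the motion caused by the heavy ones. In particular,
$$\|\mathbf w_t-\mathbf Y_t\|\le C(1+W_t).\tag{7}$$

**Lemma B.3 (One scale acts at each time).** *Let $t_1\le t\le T$ and suppose $W_t\le\ell^3$. Then $\mathbf Y_t=r_t(1,\bar\rho_t)$, where $r_t\ge0$ and*
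$$\bar\rho_t=\rho(\log t/\ell)+o(1).$$
*If $t\ge\ell^{10}$, then also $r_t^2\ge t/(C\ell)$.*

*Proof.* **Direction of each step.** At a time $n\in[t_1,t]$, write the anchor margins as $A_+$ and $-A_-$. They differ by $\sigma$, so $A_\pm\in(1,\sigma)$ by Lemma B.2. Using the oddness of $\psi$ and $d\lambda=-\ell\lambda\,d\theta/2$, we obtain
$$\mathbf p_n=\frac{\eta H_{33}\delta}{4\ell}\int_{\ell^{-4}/T}^{\ell^{-4}}\Psi_n(\lambda)\bigl(1,\rho(\theta(\lambda))\bigr)\,d\lambda,\tag{8}$$
where
$$\Psi_n=\psi(A_++\mathbf d\cdot\mathbf w_n)+\psi(A_-+\mathbf d\cdot\mathbf w_n).$$

Suppose inductively that $\mathbf Y_n=r_n(1,\bar\rho_n)$ with $r_n\ge0$ and $\bar\rho_n\in[0,2]$. This holds at $t_1$, where we take $r_{t_1}=0$ and $\bar\rho_{t_1}=\rho(0)$. Then $\mathbf d\cdot\mathbf Y_n\in[\lambda r_n,5\lambda r_n]$. By (7), we have $|\mathbf d\cdot(\mathbf w_n-\mathbf Y_n)|\le C/\ell\le1/2$. The bounds on $\psi$ give
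$$C^{-1}e^{-5\lambda r_n}\le\Psi_n(\lambda)\le2e^{-\lambda r_n/2}.\tag{9}$$
The weights in (8) are positive, so the induction continues.

**Speed.** Put $\tilde r_n=r_n+\ell^4$. The upper bound in (9) gives
$$\int\Psi_n\,d\lambda\le\min\{2\ell^{-4},4/r_n\}\le8/\tilde r_n.$$
Hence each step increases $\tilde r_n^2$ by at most $C/\ell\le1$. In particular, $\tilde r_n\le2\sqrt T$.

The interval $[1/(2\tilde r_n),1/\tilde r_n]$ therefore lies within the range of integration. The lower bound in (9) gives $\int\Psi_n\,d\lambda\ge1/(C\tilde r_n)$, so each step increases $\tilde r_n^2$ by at least $1/(C\ell)$. Consequently,
$$\frac n{C\ell}\le\tilde r_n^2\le\ell^8+n,\qquad r_n\le\sqrt n.\tag{10}$$
For $n\ge\ell^{10}$, this implies $\tilde r_n\ge2\ell^4$, which gives the claimed lower bound on $r_n$.

**The active scale.** The range $\lambda\tilde r_n<1/\ell$ contributes at most $2/(\ell\tilde r_n)$ to $\int\Psi_n$. The range $\lambda\tilde r_n>\ell$ is empty unless $\tilde r_n>\ell^5$. In that case $r_n\ge\tilde r_n/2$, and it contributes at most $8e^{-\ell/4}/\tilde r_n$. Together, these ranges carry an $O(1/\ell)$ fraction of the weight.

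On the remaining range, (10) gives
$$\theta(\lambda)=\frac2\ell\log\frac1{\ell^4\lambda}=\frac{\log n+O(\log\ell)}\ell.$$
By uniform continuity of $\rho$, the slope of $\mathbf p_n$ is $\rho(\log n/\ell)+o(1)$.

Finally, $\bar\rho_t$ averages these slopes with weights $\Delta r_n$. If $t<\ell^{10}$, every step has $\log n/\ell=o(1)$. Otherwise, (10) shows that steps with $n<t/\ell^2$ carry an $O(\ell^{-1/2})$ fraction of the weight. All later steps satisfy $\log n/\ell=\log t/\ell+o(1)$. The claim follows in both cases. □

It remains to show that the heavy clusters cannot resist this motion, although they carry almost all the mass.

**Lemma B.4 (Heavy clusters follow).** *For large $T$, we have $W_T\le\ell^3$. For $1\le t\le T$, the misclassified fraction of each heavy cluster is $\Xi(\rho(\log t/\ell))+o(1)$, and its set of zero margins is null.*

*Proof.* Suppose $W_t\le\ell^3$, so that Lemma B.3 applies at every $n\in[t_1,t]$. Summing (5) gives, on $\mathcal C_i$ for $i\le2$,
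$$z_n=|\pi_i|\,\tau r_n(\xi-\bar\rho_n)+e_{i,n}(\xi),\tag{11}$$
where $e_{i,n}$ is affine with coefficients $O(1+W_n)$.

**Early times.** For $n\le\ell^{10}$, we have $\bar\rho_n=\rho(0)+o(1)<1$. The first term of (11) is then nonnegative. Lemma B.2 gives $z_{t_1}>\sigma$ and $|q_n-q_{t_1}|<\sigma$. If all earlier heavy margins were positive, the positivity of the kernel in (5) therefore gives
$$z_n>\widehat\kappa W_n/2.$$
By induction, all heavy margins are positive at these times.

By (1), it follows that $\Delta W_n\le2\eta e^{-\widehat\kappa W_n/4}$. Thus $e^{\widehat\kappa W_n/4}$ grows by at most $C$ per step. The early steps contribute $O(\log\ell)$ to $W$.

**Late times.** For $n>\ell^{10}$, Lemma B.3 gives $\ell^3/r_n=o(1)$. Hence (11) has the form $z_n=A\xi+A'$ with $A\ge r_n/C$.

Let $\boldsymbol\phi(\xi)$ be $(1,\mathbf x(\xi))$ times the cluster mass and the density of $\xi$. This function is Lipschitz and vanishes at both endpoints. Since $\psi=-h'$ and $h$ is integrable on $\mathbb R$, integration by parts gives
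$$\|\mathbf m_{i,n}\|=\frac1A\left\|\int_1^2h(A\xi+A')\boldsymbol\phi'(\xi)\,d\xi\right\|\le\frac C{A^2}\le\frac{C\ell}n.$$
The late steps contribute at most $C\ell\log T=C\ell^2$ to $W$.

Thus $W_t\le\ell^3$ implies $W_{t+1}\le C\ell^2\le\ell^3$ for $t<T$. Starting from $W_{t_1}=0$ proves the first claim.

For $t>\ell^{10}$, (11) is increasing in $\xi$ and vanishes only at $\bar\rho_t+o(1)$. This gives the misclassified fraction. For $t\le\ell^{10}$, including $t<t_1$, all heavy margins are positive and $\Xi(\rho(\log t/\ell))=0$. □

### B.4 Proof of Theorem 3.3

**The network.** Put
$$\varphi_1=\tau/2-x_2,\qquad \varphi_2=\tau/2+x_2,\qquad \varphi_3=-\varphi_2,\qquad \varphi_4=-\varphi_1.$$
Define
$$s_0=\frac\gamma\tau\bigl([\varphi_1]_++[\varphi_2]_+-[\varphi_3]_+-5[\varphi_4]_+\bigr)+\frac{2\sigma}\tau\bigl([x_3-\tau/2]_++[-x_3-\tau/2]_+\bigr).$$
For large $T$, the support of $\mu$ lies in the compact set
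$$\mathcal K=\mathcal C_1\cup\mathcal C_2\cup\{\|\mathbf x\|\le\tau/4,\ x_3\in\{0,\pm\tau\}\}.$$
We regard the last piece as $\mathcal C_3$. Substitution shows that $s_0$ has the margins in the table.

Realize each term $e[\varphi_k]_+$ by two units with output weights $\pm v$ and preactivations $(M\pm e/(2v))\varphi_k$, where $M$ is large. For $k=1,2,3,4$, take respectively
$$2v^2=\alpha,\quad\chi,\quad\beta-\alpha,\quad\alpha-\chi.$$
These pairs are active on $\mathcal C_1\cup\mathcal C_3$, $\mathcal C_2\cup\mathcal C_3$, $\mathcal C_1$, and $\mathcal C_2$. Realize each of the last two terms by one unit with output weight $1/M$, scaling its preactivation accordingly. The width is ten. For $x\in\mathcal C_i$ and $x'\in\mathcal C_j$,
$$y(x)y(x')K_0(x,x')=H_{ij}(1+x\cdot x')+O(M^{-2}).\tag{12}$$

As $M\to\infty$, all preactivations diverge in absolute value uniformly on $\mathcal K$. Their movement in $T$ steps is at most $2|v_j|\eta T\bar\psi$. For large $M$, therefore, no gate switches and $\Gamma_0(\max\{\Lambda,\Lambda_0\})=0$. The network then follows the kernel recursion with (12) exactly.

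**The finite pool.** Choose finite subsets of $\mathcal K$ whose uniform measures converge weakly to $\mu$. Fix $T$, refine the pool, and let $M\to\infty$. By induction on $t\le T$, the network margins converge uniformly on $\mathcal K$ to those of (4), because each step of (4) involves finitely many integrals of continuous functions. The zero sets in Lemma B.4 are null, so the misclassified fractions of both heavy clusters converge as well.

**Hypotheses.** On $\mathcal K$, we have $|x\cdot x'|\le5\tau^2$. Since $\alpha,\beta,\alpha+\chi\in(a,b)$ and $\chi<c$, (12) gives A1 for small $\tau$. All initial margins are at least $\gamma$, so the shell is empty. The ratio $P_0/Q_0$ is $1+O(\delta)$, which gives A2 for small $\delta$. This proves item 1.

Take $\mathcal C_1,\mathcal C_2,\mathcal C_3$ as the components. On them, $yF_0$ equals respectively
$$\tfrac12\psi(\gamma)\beta,\qquad \tfrac12\psi(\gamma)\alpha,\qquad \tfrac12\psi(\gamma)(\alpha-\chi),$$
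up to a uniform error $O(\delta+\tau^2+M^{-2})$, with a constant independent of $\sigma$, and a vanishing discretization error. We can therefore ensure $\underline d_0\ge(a-c)\psi(\gamma)/3$. Since $A_2=\alpha+\beta+2M^{-2}\le2b$,
$$\Delta_{\rm corr}(\Lambda_0)\ge\underline d_0-b^2\Lambda_0\ge(a-c)\psi(\gamma)/12>0.$$
This proves item 2.

**The risk curve.** Take $\delta\le\varepsilon/4$. By construction, $|\Xi(\rho(\theta))-f(\theta)|\le\varepsilon/2$ on $[0,1]$. Lemma B.4 and a sufficiently fine pool give
$$\left|\mathcal R_t-f(\log t/\log T)\right|\le\varepsilon/2+\delta+o(1)\le\varepsilon.$$
The heavy clusters have opposite labels, equal masses, and equal error fractions up to $o(1)$. The fraction of positive predictions is therefore within $\delta+o(1)$ of $1/2$. This proves item 3.

The parameters $\delta,\sigma,\tau$, and hence $s_0$, were chosen independently of $f,T,\Lambda$. Finally, choose each pool within Wasserstein distance $1/T$ of $\mu$. Since $\|\mathbf d\|\le3\ell^{-4}$, the pools converge to the mixture with $\mathbf d=0$, which does not depend on $f$. □
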